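# Gradient-Free Optimization on a Fixed Sample: Tight Sample Complexity for Non-Smooth Saddle Point Problems under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-smooth stochastic saddle point problems whose black box holds one fixed sample and reports only the sample average, corrupted by adversarial noise. The realizations are Lipschitz continuous with mean-square constant $M$, and only their expectation is convex-concave. For dimension $d$, diameter $D$ and accuracy $\epsilon$, we show that the sample size needed by the best method with polynomially many oracle calls is
$$\widetilde\Theta\left(\big(\sqrt d+d\rho^2\big)\,\frac{M^2D^2}{\epsilon^2}\right),$$
where $\rho\le 1/32$ is the Lipschitz constant of the noise in units of $\epsilon/D$. For an exact oracle this is the geometric mean of the sample sizes of stochastic approximation and of sample average approximation. The noise starts to cost samples at $\rho=d^{-1/4}$, far below the level that optimization alone tolerates. The upper bound is attained by a two-point method with $\mathcal O(dM^2D^2/\epsilon^2)$ calls. The lower bounds hold already for convex minimization, and for oracles of every order. We also obtain the tight bound under infinite variance.

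## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)\triangleq\mathbb E_\xi f(x,y,\xi),\tag{1}$$
where $\mathcal Z\triangleq\mathcal X\times\mathcal Y\subset\mathbb R^d$ is convex and compact, with diameter $D$. The realizations $f(\cdot,\xi)$ are Lipschitz continuous with mean-square constant $M$. The expectation $f$ is convex-concave, but the realizations need not be. These are the standing assumptions of Dvinskikh et al. (2022), who solve (1) with $\mathcal O(dM^2D^2/\epsilon^2)$ noisy function values by drawing a fresh $\xi$ at each iteration.

Many black boxes do not let the user draw or address $\xi$. Examples are a simulator with frozen seeds and a service that reports the average loss on the data it holds. An i.i.d. sample $S=(\xi_1,\dots,\xi_N)$ is then fixed once, and a query $z=(x,y)$ returns
$$\varphi(z)=\hat f(z)+\delta(z,S),\qquad \hat f(z)\triangleq\frac1N\sum_{i=1}^N f(z,\xi_i).\tag{2}$$
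The noise $\delta$ may depend on $S$, as rounding errors and errors of an inner solver do.

In their Section 5, Dvinskikh et al. regard $\hat f-f$ itself as Lipschitz noise. Its constant is about $M/\sqrt N$ on points chosen independently of $S$, and only the bound $\sqrt d\,M/\sqrt N$ is available on arbitrary points. They suggest, without proof, that the randomization in a zeroth-order method makes the first estimate the relevant one. We determine how far randomization can help for problem (1). The best attainable error with an exact oracle is $\widetilde\Theta(d^{1/4}MD/\sqrt N)$, which corresponds to the geometric mean of the two estimates.

**Related Work.** The admissible level of adversarial noise, without a restriction on the sample, is studied by Risteski and Li (2016), Dvinskikh et al. (2022), Pasechnyuk-Vilensky et al. (2026) and Loginov et al. (2026).

With access to individual realizations, $\mathcal O(\epsilon^{-2})$ samples suffice (Nemirovski et al., 2009). Solving the sample average problem exactly takes $\widetilde{\mathcal O}(d\epsilon^{-2})$ samples (Shapiro and Nemirovski, 2005), and the linear dependence on $d$ is unavoidable (Feldman, 2016; see also Carmon et al., 2023). For minimization with convex realizations and an exact oracle, regularization removes the dimension (Shalev-Shwartz et al., 2009). If only the expectation is convex, every regularizer can fail (Kale et al., 2021). Amir et al. (2021) bound from below the number of *iterations* of full-batch methods. None of these works determines the sample size needed by the best method with oracle (2).

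A square root is to be expected in the upper bound from adaptive data analysis, where $k$ bounded statistical queries can be answered with about $\sqrt k/\epsilon^2$ samples (Bassily et al., 2016; Feldman and Steinke, 2018). Adding scalar Gaussian noise to a finite difference is also known from private optimization (Zhang et al., 2024). These analyses rest on stability under a change of one sample point, which the term $\delta(z,S)$ destroys. The lower bounds of Hardt and Ullman (2014) and Steinke and Ullman (2015) let an adversary choose the queries. Here the method chooses them, and the instance is fixed in advance with a convex expectation.

**Table 1.** Summary of results ($M=D=1$, logarithms omitted).

| Paper | Access | Sample size | Oracle calls | Sample size proved optimal over all methods? |
|---|---|---|---|---|
| Nemirovski et al. (2009) | subgradients of realizations | $\epsilon^{-2}$ | $\epsilon^{-2}$ | ✓ |
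| Dvinskikh et al. (2022) | values of fresh realizations | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ | – |
| Shapiro, Nemirovski (2005) | exact solution for $\hat f$ | $d\epsilon^{-2}$ | – | ✗ |
| **This work** | oracle (2), exact | $\sqrt d\,\epsilon^{-2}$ | $d\epsilon^{-2}$ | ✓ ⁽¹⁾ |
| **This work** | oracle (2), Lipschitz noise | $(\sqrt d+d\rho^2)\epsilon^{-2}$ | $d\epsilon^{-2}$ | ✓ ⁽¹⁾ |
| **This work** | the same, moment of order $1+\kappa$ | $(\sqrt d+d\rho^2)\epsilon^{-(1+\kappa)/\kappa}$ | $d\epsilon^{-2}$ | ✓ ⁽¹⁾ |

⁽¹⁾ Over methods with polynomially many oracle calls.

**Contribution.**

- We give a two-point method that attains the sample sizes in Table 1. Its analysis uses a new information bound for adaptively chosen Gaussian measurements that allows sample-dependent corruption (Lemma 3).
- We prove matching lower bounds. In the hard instances, the realizations cancel the gradient of the expectation in a hidden direction at every point where a method could observe it.
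- We identify $\epsilon/(Dd^{1/4})$ as the largest Lipschitz constant of the noise, up to logarithms, that is compatible with the optimal sample size. For bounded noise and fixed accuracy, the corresponding level is $d^{-3/4}$, whereas optimization alone tolerates $d^{-1/2}$.

**Paper Organization.** Section 2 contains the algorithm and its analysis. Section 3 treats infinite variance, and Section 4 proves the lower bounds. Two lemmas are proved in Appendix A.

## 2 Zeroth-order algorithm on a fixed sample

### 2.1 Notation and assumptions

All norms are Euclidean, $d\ge2$ and $0<\epsilon\le MD$. Random elements take values in standard Borel spaces, and all functions are jointly measurable. We write $I(\cdot\,;\cdot)$ for mutual information in nats. The error of $\hat z=(\hat x,\hat y)$ is the duality gap of the expectation,
$$\epsilon_{\rm sad}(\hat z)\triangleq\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y).$$

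**Assumption 1 (Objective).** Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $\mathbb R^d$, with $\mathbb E M(\xi)^{1+\kappa}\le M^{1+\kappa}$ for some $\kappa\in(0,1]$. The expectation $f$ exists and is convex-concave on $\mathbb R^d$.

**Assumption 2 (Lipschitz noise).** For every $S$, the function $\delta(\cdot,S)$ is $M_\delta$-Lipschitz.

**Assumption 3 (Bounded noise).** For all $z$ and $S$, we have $|\delta(z,S)|\le\Delta$.

We put
$$n_\epsilon\triangleq\Big(\frac{MD}{\epsilon}\Big)^{\frac{1+\kappa}{\kappa}},\qquad 
\rho\triangleq\begin{cases}M_\delta D/\epsilon&\text{under Assumption 2},\\ \sqrt d\,\Delta MD/\epsilon^2&\text{under Assumption 3}.\end{cases}$$
Under Assumption 3, a constant $\rho$ corresponds to the maximal noise level of Dvinskikh et al. (2022). The letters $c,C$ denote positive constants that depend only on $\kappa$.

### 2.2 Gradient approximation

Let $e=(e_x,e_y)$ be uniform on the unit sphere, let $\bar e\triangleq(e_x,-e_y)$, and fix $\tau>0$. For a function $\psi$ define
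$$Q_{z,e}\psi\triangleq\frac{\sqrt d}{2\tau}\big(\psi(z+\tau e)-\psi(z-\tau e)\big),$$
$$V_\psi(z)\triangleq\sqrt d\;\mathbb E_e\big[(Q_{z,e}\psi)\,\bar e\big],\qquad |\psi|_\tau\triangleq\sup_{z\in\mathcal Z}\big(\mathbb E_e(Q_{z,e}\psi)^2\big)^{1/2}.$$
Thus $V_\psi$ is the mean of the symmetric two-point estimator of Shamir (2017), with the sign of the $y$-block reversed.

**Lemma 1.** *For $z\in\mathcal Z$ we have $\|V_\psi(z)\|\le|\psi|_\tau\le\sqrt d\,\sup|\psi|/\tau$. If $\psi$ is $L$-Lipschitz, then $|\psi|_\tau\le\sqrt2L$.*

*Proof.* The first inequality follows from the Cauchy–Schwarz inequality and $\mathbb E\langle\bar e,r\rangle^2=\|r\|^2/d$. The second is immediate. If $\psi$ is $L$-Lipschitz, then $e\mapsto Q_{z,e}\psi$ is odd and $\sqrt dL$-Lipschitz. By the Poincaré inequality on the sphere, its second moment is at most $dL^2/(d-1)\le2L^2$. ∎

### 2.3 Randomized smoothing

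**Lemma 2.** *Let $f$ be convex-concave and $M$-Lipschitz, and let $\hat z$ be the average of $z^1,\dots,z^T\in\mathcal Z$. Then*
$$\epsilon_{\rm sad}(\hat z)\le2\tau M+\max_{z\in\mathcal Z}\frac1T\sum_{k=1}^T\langle V_f(z^k),z^k-z\rangle .$$

*Proof.* Let $f^\tau(z)$ be the average of $f$ over the ball of radius $\tau$ around $z$. This function is convex-concave and satisfies $|f^\tau-f|\le\tau M$. Moreover, $\nabla f^\tau(z)=\frac d\tau\mathbb E_e[f(z+\tau e)e]$ (Flaxman et al., 2005). Hence $V_f=(\nabla_xf^\tau,-\nabla_yf^\tau)$, and for $z=(x,y)$,
$$\langle V_f(z^k),z^k-z\rangle\ge f^\tau(x^k,y)-f^\tau(x,y^k).$$
Average over $k$ and apply Jensen's inequality. ∎

### 2.4 Algorithm and its sample complexity

The method is the Euclidean algorithm of Dvinskikh et al. (2022), run on oracle (2), with one Gaussian number added to each finite difference.

> **Algorithm 1.** Perturbed two-point method
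>
> Set $\tau=\frac{\epsilon}{8M}$, $\;T=\lceil10^4dM^2D^2/\epsilon^2\rceil$ and $\gamma=\frac{D}{M\sqrt{dT}}$. Fix $z^1\in\mathcal Z$.
>
> For $k=1,\dots,T$:
> 1. Draw $e^k$ uniformly on the unit sphere and $\zeta_k\sim\mathcal N(0,1)$, independently.
> 2. Compute $a_k=Q_{z^k,e^k}\varphi+M\zeta_k$ and $g^k=\sqrt d\,a_k\bar e^k$.
> 3. Let $z^{k+1}$ be the projection of $z^k-\gamma g^k$ onto $\mathcal Z$.
>
> Output $\hat z=\frac1T\sum_{k=1}^Tz^k$.

**Theorem 1.** *Let Assumption 1 hold with $\kappa=1$, and let Assumption 2 or 3 hold with $\rho\le1/32$. If*
$$N\ge C\big(\sqrt d+d\rho^2\big)\,n_\epsilon,\tag{3}$$
*then Algorithm 1 satisfies $\mathbb E\,\epsilon_{\rm sad}(\hat z)\le\epsilon$. If $\delta$ does not depend on $S$, the term $d\rho^2$ can be omitted.*

**Example 1.** The sample size remains $\mathcal O(\sqrt d\,M^2D^2/\epsilon^2)$ as long as
$$M_\delta\lesssim\frac{\epsilon}{Dd^{1/4}}\qquad\text{or}\qquad\Delta\lesssim\frac{\epsilon^2}{MDd^{3/4}}.$$

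**Remark 1.** For $d\ge M^2D^2/\epsilon^2$, the number of oracle calls is also optimal up to a logarithm, even for deterministic objectives. This is the exact-value lower bound of Zhang, Zhang, Qi and Lin; see Pasechnyuk-Vilensky et al. (2026) and Dorn et al. (2026).

We first prove a more general estimate, which Section 3 will use again.

**Proposition 1.** *Let $f$ be convex-concave and $M$-Lipschitz, and let $2\,\mathbb EM(\xi)^2\le A^2$. Let $\delta(z,S)=\delta_0(z)+\delta_1(z,S)$, where $|\delta_0|_\tau\le b_0$ and $|\delta_1(\cdot,S)|_\tau\le b_1$ for all $S$. Suppose that $\mathbb Ea_k^2\le\bar a^2$ for all $k$. Then*
$$\mathbb E\,\epsilon_{\rm sad}(\hat z)\le2\tau M+\frac{D(M+\bar a)^2}{2M}\sqrt{\frac dT}+D(b_0+b_1)+DA\sqrt{\frac{8(1+\mathcal I)}{N}},\tag{4}$$
*where*
$$\mathcal I\triangleq\frac{T}{M^2}\Big(\frac{2A^2}{N}+b_1^2\Big).$$

*Proof.* We apply Lemma 2 with the decomposition
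$$V_f(z^k)=g^k+\big(V_\varphi(z^k)-g^k\big)-V_\delta(z^k)-\big(V_{\hat f}(z^k)-V_f(z^k)\big).\tag{5}$$
Let $H_k\triangleq(e^1,a_1,\dots,e^k,a_k)$ be the history, which determines $z^{k+1}$.

**Step 1.** The projection step gives, for all $z\in\mathcal Z$,
$$\sum_k\langle g^k,z^k-z\rangle\le\frac{D^2}{2\gamma}+\frac{\gamma d}2\sum_ka_k^2.$$
The vectors $m^k\triangleq V_\varphi(z^k)-g^k$ have mean zero given $(S,H_{k-1})$, and $\mathbb E\|m^k\|^2\le d\bar a^2$. Writing $z^k-z=(z^k-z^1)+(z^1-z)$, we obtain
$$\mathbb E\max_{z\in\mathcal Z}\sum_k\langle m^k,z^k-z\rangle\le D\,\mathbb E\Big\|\sum_km^k\Big\|\le D\bar a\sqrt{dT}.$$
After division by $T$, these two bounds add up to the second term of (4). By Lemma 1, $\|V_\delta(z^k)\|\le b_0+b_1$, which gives the third term.

**Step 2.** The last summand in (5) is not centered, because $z^k$ depends on $S$. The next lemma limits this dependence.

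**Lemma 3.** *Under the conditions of Proposition 1, $I(S;H_T)\le\mathcal I$.*

So the information released by the sample averages and the information injected by the adversary add up, within a constant factor. The adversary cannot use its share to make later averages more revealing.

**Step 3.** The following lemma converts information into a bound in norm. A bound in norm is needed because the maximizer in the duality gap also depends on $S$.

**Lemma 4.** *If $2\,\mathbb EM(\xi)^2\le A^2$, then every random point $z\in\mathcal Z$ satisfies*
$$\mathbb E\|V_{\hat f}(z)-V_f(z)\|\le A\sqrt{8\big(1+I(S;z)\big)/N}.$$

Since $I(S;z^k)\le I(S;H_T)\le\mathcal I$, the last summand in (5) contributes at most the last term of (4). ∎

*Proof of Theorem 1.* Take $A=\sqrt2M$. By Lemma 1, under either noise assumption,
$$|\delta(\cdot,S)|_\tau\le b\triangleq8\rho\epsilon/D\le\epsilon/(4D).$$
Take $(b_0,b_1)=(0,b)$, or $(b,0)$ if $\delta$ does not depend on $S$. The direction $e^k$ is independent of $(S,z^k)$, so $\mathbb Ea_k^2\le M^2+(\sqrt2M+b)^2\le4M^2$. Each of the first three terms of (4) is therefore at most $\epsilon/4$.

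The last term is at most $\epsilon/4$ if $N\ge256\,n_\epsilon(1+\mathcal I)$. We have
$$\mathcal I\le C\Big(\frac{dn_\epsilon}{N}+\frac{d\,b_1^2D^2}{\epsilon^2}\Big),\tag{6}$$
so this condition follows from (3). ∎

## 3 Infinite variance

A user of oracle (2) cannot clip individual realizations. Nevertheless, Algorithm 1 works unchanged for $\kappa<1$, with the same number of calls.

**Theorem 2.** *Theorem 1 holds for every $\kappa\in(0,1]$, with $n_\epsilon=(MD/\epsilon)^{(1+\kappa)/\kappa}$.*

*Proof.* We condition on the large realizations and treat them as noise that is independent of the remaining sample.

**Step 1.** Put $L=M(64MD/\epsilon)^{1/\kappa}$. Call $\xi$ *heavy* if $M(\xi)>L$, and *light* otherwise. Let
$$\hat t\triangleq\frac1N\sum_{i\text{ heavy}}M(\xi_i),\qquad t\triangleq\mathbb E\hat t\le M^{1+\kappa}L^{-\kappa}=\frac{\epsilon}{64D}.$$
We always have $\epsilon_{\rm sad}\le MD$. By Markov's inequality, the event $\hat t>M$ thus contributes at most $tD$ to the expected gap.

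Now condition on the indices and values of the heavy points, and assume $\hat t\le M$. The number $n$ of light points satisfies $1-n/N\le\hat t/L\le1/2$. These points are i.i.d., with the law of $\xi$ conditioned on being light.

**Step 2.** Let $f_L\triangleq\mathbb E[f(\cdot,\xi)\mid\xi\text{ light}]$, which is $M$-Lipschitz. Define
$$\tilde f(\cdot,\xi)\triangleq f+\frac nN\big(f(\cdot,\xi)-f_L\big),\qquad \tilde\delta\triangleq\frac nNf_L-f+\frac1N\sum_{i\text{ heavy}}f(\cdot,\xi_i).$$
Then $\hat f=\frac1n\sum_{i\text{ light}}\tilde f(\cdot,\xi_i)+\tilde\delta$, and $\tilde\delta$ is fixed by the conditioning.

We have $f_L-f=\mathbb P(\text{heavy})f_L-\mathbb E[f(\cdot,\xi)\mathbf 1_{\rm heavy}]$ and $\mathbb P(\text{heavy})\le t/L$. So $f_L-f$ is $2t$-Lipschitz, and $\tilde\delta$ is $(2t+2\hat t)$-Lipschitz.

The new realizations have mean $f$ and are $(M(\xi)+2M)$-Lipschitz. Since
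$$\mathbb E[M(\xi)^2\mid\text{light}]\le2L^{1-\kappa}M^{1+\kappa},$$
Proposition 1 applies to the light sample with some $A$ satisfying $A^2D^2/\epsilon^2\le Cn_\epsilon$. We include $\tilde\delta$ in $\delta_0$.

**Step 3.** The Lipschitz constant $\frac1N\sum_iM(\xi_i)$ of $\hat f$ has conditional second moment at most
$$4M^2+2L^{1-\kappa}M^{1+\kappa}/N\le5M^2,$$
by (3). Hence $\bar a=4M$ is admissible, and the first two terms of (4) are at most $\epsilon/4$ and $\epsilon/8$. Bound (6) holds again, so (3) makes the last term at most $\epsilon/4$. The noise $\delta$ contributes at most $\epsilon/4$. After averaging over the conditioning, $\tilde\delta$ and the event $\hat t>M$ together contribute at most $(4\sqrt2+1)tD\le\epsilon/8$. These bounds sum to $\epsilon$. ∎

## 4 Lower bounds on the sample size

In this section $\mathcal Y$ is a point and $\mathcal X$ is a ball of diameter $D$ in $\mathbb R^d$, so (1) is a convex minimization problem. A *method* knows all parameters. It makes at most $T$ adaptive randomized calls to oracle (2), anywhere in $\mathbb R^d$, and outputs a point of $\mathcal X$. It is *$\epsilon$-accurate* if its expected error is at most $\epsilon$ for every admissible objective and noise.

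**Theorem 3.** *Let $\epsilon\le MD/1000$, $\rho\le1/32$ and $\ell\triangleq\log(dNT)$. Suppose that an $\epsilon$-accurate method exists under Assumption 1.*

1. *If $d\ge C\ell$, then $N\ge c\sqrt{d/\ell}\;n_\epsilon$. This holds even for $\delta=0$.*
2. *Under Assumption 2, if $d\rho^2\ge C\ell$, then $N\ge c\,d\rho^2n_\epsilon$. For $\kappa=1$, this holds even if $M(\xi)\le M$ for all $\xi$.*
3. *Under Assumption 3, for methods whose queries stay within distance $D$ of $\mathcal X$, statement 2 holds with $\rho$ replaced by $\rho'\triangleq\rho\epsilon/(MD\sqrt\ell)$.*

Theorems 1–3 together give the main result.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\epsilon\le MD/1000$ and $\rho\le1/32$. Fix a budget of calls that is polynomial in $d$ and $MD/\epsilon$ and large enough to run Algorithm 1. If $d$ exceeds a sufficiently large multiple of $\log(dMD/\epsilon)$, then the smallest sample size that admits an $\epsilon$-accurate method is*
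$$\widetilde\Theta\big((\sqrt d+d\rho^2)\,n_\epsilon\big).$$

When $d\rho^2<C\ell$, statement 2 is not needed, since $d\rho^2$ is then absorbed by the logarithmic factors.

The construction uses three known ideas:

- hiding a descent direction behind the support function of a truncated ball (Pasechnyuk-Vilensky et al., 2026, following Risteski and Li, 2016);
- the correlation of an accurate mean estimate with every sample point (Bun et al., 2014; Dwork et al., 2015);
- an exponentially large family of nearly orthogonal directions (Feldman, 2016).

We build a convex function in which one hidden direction $w$ is visible only at points correlated with a second direction $\mu$. A method can learn $\mu$ only from the sample. Its queries near $\mu$ are therefore correlated with the sample, and the realizations use this correlation to erase $w$.

### 4.1 The expected objective

By rescaling, assume that $M=1$ and that $\mathcal X$ is the ball of radius $2$ centered at the origin. Put $\lambda\triangleq8\epsilon\le1/20$ and $m\triangleq\lfloor d/2\rfloor$. Write $x=(u,v)$ with $u,v\in\mathbb R^m$, ignoring one coordinate if $d$ is odd.

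For $\mu\in\mathbb R^m$, a unit vector $w\in\mathbb R^m$ and $\theta\in(0,1/50]$, define
$$R(x)\triangleq\max\{\tfrac14,\|u\|,\|v\|\},\qquad \sigma_\mu(u)\triangleq\max\{\langle g,u\rangle:\|g\|\le1,\ \langle g,\mu\rangle\le\tfrac14\},$$
$$G(x)\triangleq\max\big\{\tfrac14,\ \sigma_\mu(u),\ \sigma_w(v),\ (1-\theta)\|u\|-\langle w,v\rangle\big\},$$
$$F(x)\triangleq G(x)-\langle\mu,u\rangle,\qquad h(x)\triangleq(R(x)-G(x))_+ .$$
The function $F$ is convex. The function $G$ is $\sqrt2$-Lipschitz, so $h$ is $2.5$-Lipschitz, and $F$ is $2.6$-Lipschitz when $\|\mu\|\le1.1$. In all instances below, the expected objective is $\lambda F$.

**Lemma 5.** *Let $|\langle w,v\rangle|\le\theta R(x)$.*

1. *We have $G(x)+h(x)=R(x)$ and $h(x)\le2\theta R(x)$.*
2. *If $h(x)>0$, then $\langle\mu,u\rangle>R(x)/4$.*
3. *If also $x\in\mathcal X$ and $0.9\le\|\mu\|\le1.1$, then $F(x)-\min_{\mathcal X}F>1/4$.*

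*Proof.* All four terms in $G$ are at most $R$. If $R=1/4$, then $G=R$. If $R=\|v\|$, then $g=v/\|v\|$ is feasible for $\sigma_w(v)$, so again $G=R$. If $R=\|u\|$, the last term in $G$ is at least $(1-2\theta)R$. If in this case $\langle\mu,u\rangle\le R/4$, then $\sigma_\mu(u)=R$. This proves claims 1 and 2.

For claim 3, we have $F(x)\ge(1-2\theta-1.1)R\ge-0.28$. The point $(\mu,w)$ lies in $\mathcal X$ and satisfies $G(\mu,w)=1/4$. Hence $F(\mu,w)\le0.25-0.81=-0.56$. ∎

We draw $\mu\sim\mathcal N(0,I_m/m)$ and a uniform unit vector $w$. They are independent of each other, of the sample, and of the method's random choices. Each construction specifies random vectors $r_0,\dots,r_K$. We call $x$ *typical* if
$$|\langle w,v\rangle|<\theta R(x)\quad\text{and}\quad|\langle r_j,u\rangle|<\theta R(x)\ \text{ for }j=0,\dots,K.$$

**Lemma 6.** *Condition on some function of the instance and the sample. Suppose that, conditionally, $w$ is uniform and each $r_j$ is a centered Gaussian vector with covariance at most $I_m/m$. Suppose also that $\varphi$ agrees at all typical points with a function $\Phi$ determined by the conditioning. Then the output of the method is typical, except with conditional probability at most*
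$$2(T+1)(K+2)\,e^{-m\theta^2/2}.\tag{7}$$

*Proof.* Fix the method's random choices and run it on $\Phi$. Its queries and its output are then at most $T+1$ fixed points. Since $\|u\|,\|v\|\le R(x)$, each of the $K+2$ conditions fails at a fixed point with probability at most $2e^{-m\theta^2/2}$. If all these points are typical, induction on the queries shows that the run on $\varphi$ is the same run. ∎

It now suffices to show that, with probability above $1/2$, the instance is admissible, $0.9\le\|\mu\|\le1.1$, and the output is typical. By Lemma 5 and averaging, some fixed admissible instance then has error above $\lambda/4=2\epsilon$ with probability above $1/2$. This contradicts $\epsilon$-accuracy.

### 4.2 Exact oracle

*Proof of Theorem 3, statement 1.* Suppose that $N<c\sqrt{d/\ell}\,n_\epsilon$.

**Step 1 (Realizations).** Let $\operatorname{clip}(s,b)$ denote the projection of $s$ onto $[-b,b]$. Let $\xi=(B,\eta)$ have independent components $B\sim\mathrm{Bernoulli}(\pi)$ and $\eta\sim\mathcal N(0,I_m/m)$, where $\pi\triangleq(7\lambda)^{(1+\kappa)/\kappa}$. Define
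$$f(x,\xi)\triangleq\frac{\lambda B}{\pi}\Big(F(x)-\langle\eta,u\rangle+\operatorname{clip}\big(\langle\eta,u\rangle,h(x)\big)\Big).\tag{8}$$
The last two terms are odd in $\eta$, so $\mathbb Ef(x,\xi)=\lambda F(x)$ exactly. If $\|\mu\|\le1.1$, the expression in parentheses is $(5.1+\|\eta\|)$-Lipschitz. Therefore $\mathbb EM(\xi)^{1+\kappa}\le(7\lambda)^{1+\kappa}\pi^{-\kappa}=1$.

Put $n_0\triangleq\lceil10\pi N\rceil$ and $\theta\triangleq1/(25(n_0+1))$.

**Step 2 (What the oracle shows).** Condition on $B_1,\dots,B_N$. By Markov's inequality, $n\triangleq\sum_iB_i\le n_0$ with probability at least $0.9$, and we assume this. If $n=0$, then $\varphi=0$ and Lemma 6 applies with $K=0$ and $r_0=0$.

Otherwise, renumber the sample so that $B_1=\dots=B_n=1$. Set
$$\hat\mu\triangleq\mu+\frac1n\sum_{i=1}^n\eta_i,\qquad r_0\triangleq\mu-\frac{n}{n+1}\hat\mu,\qquad r_i\triangleq\eta_i-\frac{\hat\mu}{n+1}\quad(1\le i\le n).$$
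These are the residuals of the Gaussian regressions of $\mu$ and $\eta_i$ on $\hat\mu$. They are thus independent of $\hat\mu$, and their covariances are at most $I_m/m$. Condition also on $\hat\mu$.

Let $x$ be typical with $h(x)>0$. Lemma 5 gives $\langle\hat\mu,u\rangle\ge(\frac14-\theta)R\ge R/5$. Hence, for every $i\le n$,
$$\langle\eta_i,u\rangle\ge\frac{R}{5(n+1)}-\theta R\ge4\theta R\ge h(x).$$
So every clipped term equals $h(x)$. The same is trivially true when $h(x)=0$. Since $G+h=R$, at every typical point
$$\varphi(x)=\frac{\lambda n}{\pi N}\big(R(x)-\langle\hat\mu,u\rangle\big).$$
The right-hand side is determined by the conditioning, so Lemma 6 applies with $K=n$.

**Step 3 (Probabilities).** The product $\pi n_\epsilon$ depends only on $\kappa$. For small $c$ and large $C$, the ratio $m\theta^2/\ell$ is therefore as large as we wish, and (7) is at most $0.1$. Also, $0.9\le\|\mu\|\le1.1$ with probability at least $0.9$. All required events hold together with probability at least $0.7$. ∎

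### 4.3 Adversarial noise

Here the noise tilts the observed gradient toward a direction on which the sample happens to be unrepresentative.

*Proof of Theorem 3, statements 2 and 3.* We begin with statement 2. Put $p\triangleq\rho/72$ and $\theta\triangleq p/50$, and suppose that $N<c\,dp^2n_\epsilon$.

**Step 1 (Realizations).** Add independent vectors $c_1,\dots,c_K\sim\mathcal N(0,I_m/m)$ to the instance, with $K$ chosen in Step 2. Define
$$\psi_j(x)\triangleq\min\Big\{h(x),\ \big(\langle c_j,u\rangle-\max_{l\ne j}\langle c_l,u\rangle\big)_+\Big\}.$$
At each point, at most one $\psi_j$ is non-zero.

Let $\xi=(B,s_1,\dots,s_K)$ have independent components. Here $B\sim\mathrm{Bernoulli}(\pi)$, and $s_j$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set
$$f(x,\xi)\triangleq\lambda F(x)+\frac{\lambda N}{k}\,B\sum_{j=1}^Ks_j\psi_j(x),\tag{9}$$
where
$$(\pi,k)\triangleq\begin{cases}\big(1,\ \lceil10\lambda N\rceil\big)&\text{if }\kappa=1,\\[2pt] \big((20\lambda)^{(1+\kappa)/\kappa},\ \lceil\pi N/2\rceil\big)&\text{if }\kappa<1.\end{cases}$$
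The expectation of (9) is $\lambda F$.

The sum in (9) equals $\max_{s_j=1}\psi_j-\max_{s_j=-1}\psi_j$, with empty maxima equal to zero. If $\mu$ and all $c_j$ have norm at most $1.1$, this sum is $5$-Lipschitz, and
$$M(\xi)\le2.6\lambda+5\lambda NB/k.$$
For $\kappa=1$ this is at most $1$ for every $\xi$. For $\kappa<1$ its $L_{1+\kappa}$-norm is at most $2.6\lambda+10\lambda\pi^{-\kappa/(1+\kappa)}\le1$.

**Step 2 (An unrepresentative index).** Let $n\triangleq\sum_iB_i$. For $\kappa=1$ we have $n=N\ge k$. For $\kappa<1$, statement 1 lets us assume $\pi N\ge40$. Chebyshev's inequality then gives $n\ge k$ with probability at least $0.9$. In both cases, $n\ge k$ implies
$$2k^2/n\le\Lambda\triangleq C_1N/n_\epsilon+4,$$
where $C_1$ depends only on $\kappa$.

Given the $B_i$, the sums $\sum_iB_is_{ij}$ are independent over $j$ and distributed as $\mathrm{Bin}(2n,\frac12)-n$. The entropy bound for binomial coefficients gives
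$$\mathbb P\Big(\sum_iB_is_{ij}=k\Big)=\binom{2n}{n+k}4^{-n}\ge\frac{e^{-2k^2/n}}{2n+1}.$$
Take $K\triangleq\lceil3(2N+1)e^\Lambda\rceil$. Then, with conditional probability at least $0.95$, some index has sum exactly $k$. Let $J$ be the first such index.

**Step 3 (Noise and cancellation).** Put
$$\hat\mu\triangleq\frac{\mu+pc_J}{1+p^2},\qquad r_0\triangleq\mu-\hat\mu,\qquad r_J\triangleq c_J-p\hat\mu,\qquad r_l\triangleq c_l\quad(l\ne J).$$
Define $\delta(x,S)\triangleq\lambda\langle r_0,u\rangle$, and set $\delta=0$ if $J$ does not exist. Under the norm bounds of Step 1 we have $\|r_0\|\le2.2p$. The Lipschitz constant of the noise is thus at most $2.2\lambda p\le\rho\epsilon/4=M_\delta$.

Condition on $S$ and $\hat\mu$. The vectors $r_0,\dots,r_K$ are again centered Gaussian residuals with covariance at most $I_m/m$. If $x$ is typical and $h(x)>0$, then $\langle\hat\mu,u\rangle\ge R/5$ by Lemma 5. Consequently,
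$$\langle c_J,u\rangle-\max_{l\ne J}\langle c_l,u\rangle\ge pR/5-2\theta R=8\theta R\ge h(x).$$
So at every typical point $\psi_J=h$, and all other $\psi_l$ vanish. By the choice of $J$,
$$\varphi(x)=\lambda F(x)+\lambda h(x)+\lambda\langle r_0,u\rangle=\lambda\big(R(x)-\langle\hat\mu,u\rangle\big).$$
Hence Lemma 6 applies.

**Step 4 (Probabilities).** We have $\log(2(T+1)(K+2))\le\Lambda+\mathcal O(\ell)$. For small $c$ and large $C$, this is an arbitrarily small multiple of $dp^2$. So (7) is at most $0.1$. By Gaussian concentration and a union bound, the norms of $\mu,c_1,\dots,c_K$ all lie in $[0.9,1.1]$ with probability at least $0.9$. All required events hold together with probability at least $0.65$. This proves statement 2.

**Step 5 (Bounded noise).** For statement 3, take $p\triangleq c_0\rho'=c_0\sqrt{d/\ell}\;\Delta/\epsilon$ with a small absolute constant $c_0$. Use the noise
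$$\delta(x,S)\triangleq\operatorname{clip}\big(\lambda\langle r_0,u\rangle,\Delta\big),$$
and add the condition $\lambda|\langle r_0,u\rangle|<\Delta$ to the definition of a typical point. The covariance of $r_0$ is at most $p^2I_m/m$, and all queries have $\|u\|\le6$. The new condition therefore adds at most
$$2(T+1)\exp\Big(-\frac{m\Delta^2}{72\lambda^2p^2}\Big)\le0.05$$
to (7). The rest of the proof is unchanged. ∎

**Remark 2 (Oracles of higher order).** The set of typical points is open. Theorem 3 therefore remains true for every oracle whose answer depends only on the germ of $\varphi$ at the query, such as a full-batch gradient or Hessian oracle.

**Remark 3 (Uniformly Lipschitz realizations).** In (8), take $\pi=8\lambda$ and replace $\eta$ by $\eta\mathbf 1\{\|\eta\|\le2\}$. Then $M(\xi)\le1$ for all $\xi$, and the expectation is still $\lambda F$. On the event $n\le n_0$, the truncation changes the oracle with probability at most $n_0e^{-m/2}$. The same proof gives $N\ge c\sqrt{d/\ell}\;MD/\epsilon$ for an exact oracle and uniformly Lipschitz realizations.

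## Conclusion

When a black box reports only a sample average, non-smooth stochastic convex-concave problems have sample complexity $\widetilde\Theta\big((\sqrt d+d\rho^2)(MD/\epsilon)^{(1+\kappa)/\kappa}\big)$ for methods with polynomially many calls. Randomization lowers the dimension factor of sample average approximation from $d$ to $\sqrt d$, and no such method lowers it further by more than a logarithmic factor. This gain begins to shrink at $M_\delta\approx\epsilon/(Dd^{1/4})$ and disappears at $M_\delta\approx\epsilon/D$.

In two variants, our bounds match in $d$ but not in $\epsilon$. For uniformly Lipschitz realizations with an exact oracle, they differ by a factor $MD/\epsilon$. For bounded sample-dependent noise, the noise terms differ by a factor $(MD/\epsilon)^2$.

## A Proofs of auxiliary lemmas

*Proof of Lemma 3.* We use the I-MMSE identity of Guo et al. (2005, Theorem 1). It states that if $\mathbb EX^2<\infty$ and $Y_t=\sqrt t\,X+\zeta$, with $\zeta\sim\mathcal N(0,1)$ independent of $X$, then
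$$I(X;Y_s)=\frac12\int_0^s\mathbb E\big(X-\mathbb E[X\mid Y_t]\big)^2\,dt.\tag{10}$$

**Step 1.** Fix $k$, and let $W\triangleq(H_{k-1},e^k)$. Put
$$q_i\triangleq Q_{z^k,e^k}f(\cdot,\xi_i),\qquad q_0\triangleq Q_{z^k,e^k}\delta_1(\cdot,S),\qquad X\triangleq\frac1N\sum_{i=1}^Nq_i+q_0.$$
For $i\ge1$, the number $q_i$ is a function of $(W,\xi_i)$. The direction $e^k$ is independent of $(S,H_{k-1})$, so $\mathbb Eq_i^2\le A^2$ by Lemma 1, and $\mathbb Eq_0^2\le b_1^2$.

The term $Q_{z^k,e^k}\delta_0$ is determined by $W$. Given $W$, observing $a_k$ is thus equivalent to observing $Y_s$, where $Y_t\triangleq\sqrt tX+\zeta_k$ and $s\triangleq M^{-2}$. Define
$$E_t\triangleq X-\mathbb E[X\mid W,Y_t],\qquad v(t)\triangleq\mathbb EE_t^2,\qquad v_i(t)\triangleq\mathbb E\big(\mathbb E[E_t\mid W,Y_t,\xi_i]\big)^2.$$
The minimum mean-square error of estimating $X$ from $(W,Y_t,\xi_i)$ is $v(t)-v_i(t)$.

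Apply (10) conditionally on $W$, and then conditionally on $(W,\xi_i)$. Since $X$ is a function of $(W,S)$, and
$$I(S;a_k\mid W)=I(\xi_i;a_k\mid W)+I(S;a_k\mid W,\xi_i),$$
we obtain
$$I(S;a_k\mid W)=\frac12\int_0^sv(t)\,dt,\qquad I(\xi_i;a_k\mid W)=\frac12\int_0^sv_i(t)\,dt.\tag{11}$$
These quantities are finite because $v(t)\le\mathbb EX^2$.

**Step 2.** We have $v(t)=\mathbb E[E_tX]$. Conditioning on $(W,Y_t,\xi_i)$ and applying the Cauchy–Schwarz inequality gives $\mathbb E[E_tq_i]\le A\sqrt{v_i(t)}$. Therefore
$$v\le\frac AN\sum_{i=1}^N\sqrt{v_i}+b_1\sqrt v\le\frac14\sum_{i=1}^Nv_i+\frac{A^2}N+\frac v2+\frac{b_1^2}2 .$$
Subtract $v/2$, integrate over $[0,s]$ and use (11):
$$I(S;a_k\mid W)\le\frac12\sum_{i=1}^NI(\xi_i;a_k\mid W)+\frac1{M^2}\Big(\frac{A^2}N+\frac{b_1^2}2\Big).$$

**Step 3.** Sum over $k$. Each $e^k$ is independent of $(S,H_{k-1})$, so the chain rule gives
$$I(S;H_T)\le\frac12\sum_{i=1}^NI(\xi_i;H_T)+\frac{\mathcal I}2 .$$
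The points $\xi_i$ are independent, hence $\sum_iI(\xi_i;H_T)\le I(S;H_T)$. Since $I(S;H_T)$ is finite, rearranging yields $I(S;H_T)\le\mathcal I$. ∎

*Proof of Lemma 4.* We combine the change of measure of Russo and Zou (2016) with the hyperbolic cosine argument of Pinelis (1994).

Let $S'=(\xi_1',\dots,\xi_N')$ be a copy of $S$ that is independent of $(S,z)$, and put
$$U_i\triangleq V_{f(\cdot,\xi_i)}(z)-V_{f(\cdot,\xi_i')}(z).$$
By Lemma 1, $\mathbb E\|U_i\|^2\le4A^2$. By Jensen's inequality,
$$N\,\mathbb E\|V_{\hat f}(z)-V_f(z)\|\le\mathbb E\Big\|\sum_iU_i\Big\|.$$

The function $t\mapsto\cosh\sqrt t$ is convex on $[0,\infty)$. Hence, for all vectors $a$ and $b$,
$$\tfrac12\big(\cosh\|a+b\|+\cosh\|a-b\|\big)\le\cosh\|a\|\cosh\|b\|.$$
By induction, for fixed vectors $u_i$, independent uniform signs $\chi_i$ and $\beta>0$,
$$\mathbb E\exp\Big(\beta\Big\|\sum_i\chi_iu_i\Big\|\Big)\le2\prod_i\cosh(\beta\|u_i\|)\le2\exp\Big(\frac{\beta^2}2\sum_i\|u_i\|^2\Big).$$

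Let $\mathbb E_0$ denote expectation under the product of the laws of $z$ and $(S,S')$. Under this law, the $U_i$ are independent and symmetric given $z$. Therefore
$$\mathbb E_0\exp\Big(\beta\Big\|\sum_iU_i\Big\|-\frac{\beta^2}2\sum_i\|U_i\|^2\Big)\le2.$$
The Kullback–Leibler divergence of the true joint law from this product law equals $I(S;z)$. The Donsker–Varadhan inequality gives
$$\beta\,\mathbb E\Big\|\sum_iU_i\Big\|\le I(S;z)+\log2+2\beta^2NA^2.$$
Optimizing over $\beta$, we get $\mathbb E\|\sum_iU_i\|\le A\sqrt{8N(I(S;z)+\log2)}$, which proves the lemma. ∎
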